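# Sharp Majorization Bounds for $(n-k)$-out-of-$n$ Systems under Transformation Models and Archimedean Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Archimedean dependence, majorization of the hazard rates orders parallel systems, but not the order statistics $X_{n-k:n}$ in general. We measure how large the failure can be. For the proportional hazard rates and odds-Marshall–Olkin models, and every Archimedean copula, $X_{n-k:n}(\boldsymbol\alpha)$ stochastically dominates $X_{n-k:n}((k+1)\boldsymbol\beta)$ whenever $\boldsymbol\alpha$ majorizes $\boldsymbol\beta$. A single copula shows that the factor $k+1$ is optimal for all $n$ and $k$. The bound follows from a system of linear inequalities on the differences of the ordered parameters, which is the weakest condition on these differences that works for all increasing transformations satisfying a standard convexity assumption.

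For proportional hazard rates and a fixed frailty copula, the best factor valid for all $n$ is $k^{1-q+o(1)}$, where $q$ is the ratio of the lower to the upper endpoint of the support of the frailty. If the two systems may have different copulas, related only by the usual super-additivity condition, no factor depending only on $n$ and $k$ exists for $1\le k\le n-2$.

## 1 Introduction

A recurring question in reliability is how heterogeneity among the components affects the lifetime of a system. For independent components with proportional hazard rates (PHR), Pledger and Proschan (1971) showed that spreading out the hazard rates, in the sense of majorization, stochastically increases every order statistic.

For components coupled by an Archimedean copula, most results concern the extremes. Examples are Li and Fang (2015) for the PHR model, Panja et al. (2021) for proportional odds, and Torrado (2021) for general marginals. Under further assumptions, Das and Kayal (2021) treat the second largest lifetime and Lv (2024) the second smallest.

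The closest work is that of Arab, Hadjikyriakou and Oliveira (2026), where the marginals are transformations of a common baseline. Their Theorem 3.3 compares parallel systems with majorized parameters and with two copulas related by super-additivity. For the $(k+1)$-th largest lifetime $X_{n-k:n}$, their Theorem 3.16 needs coordinatewise ordered parameters and a common copula. Their Example 3.17, with three exponential components and a Clayton copula, shows that majorization cannot simply replace the coordinatewise order. It leaves open what can replace that order, and by how much the majorization comparison fails.

In this paper we address both questions. Theorem 3.2 gives a polyhedral condition on the differences of the ordered parameters, which is weak supermajorization for $k=0$ and the coordinatewise order for $k=n-1$. It suffices for every Archimedean copula and every increasing transformation satisfying the convexity assumption used for parallel systems. No weaker condition on the differences suffices for this class of transformations, even with a fixed frailty copula.

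We deduce that, for positive parameters, the majorization comparison holds up to a factor $k+1$ (Theorem 3.4). Section 4 contains the lower bounds. The factor $k+1$ is optimal for the PHR and odds-Marshall–Olkin (oMO) models (Theorem 4.2). For the PHR model we find the growth exponent of the best factor under each frailty copula (Theorem 4.5). This exponent equals $1$ for all Clayton, Frank, Gumbel and Ali–Mikhail–Haq (AMH) copulas with positive dependence, however weak. Finally, Theorem 4.7 shows that for intermediate order statistics the common copula cannot be replaced by super-additivity at the price of any uniform factor.

## 2 Notation and preliminary results

Throughout, $n\ge2$ and $0\le k\le n-1$. Increasing and decreasing are meant in the weak sense, and $X\ge_{st}Y$ means $F_X\le F_Y$. As in Arab et al. (2026), $X_{n-k:n}$ is called the lifetime of the $(n-k)$-out-of-$n$ system. This system stops at the $(n-k)$-th failure, so it works while at least $k+1$ components do. For $I\subseteq\{1,\dots,n\}$ we write $t_I=\sum_{i\in I}t_i$.

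### 2.1 Copulas and transformation models

A *generator* is a continuous $n$-monotone function $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=1$ and $\psi(\infty)=0$. For smooth $\psi$, $n$-monotonicity means $(-1)^j\psi^{(j)}\ge0$ for $j\le n$. Its inverse $\phi(u)=\inf\{t:\psi(t)\le u\}\in[0,\infty]$ is decreasing and convex, and $\psi(\phi(u_1)+\dots+\phi(u_n))$ is the associated Archimedean copula. Generators are exactly the continuous functions for which $\psi(t_1+\dots+t_n)$ is the joint survival function of a positive random vector $(S_1,\dots,S_n)$; see McNeil and Nešlehová (2009).

If $\psi$ is completely monotone, then $\psi(t)=\mathrm Ee^{-tW}$ for a positive random variable $W$, the *frailty*. Given $W$, the $S_i$ may then be taken independent and exponential with rate $W$ (Marshall and Olkin, 1988).

The lifetime $X_i$ has distribution function $T(\alpha_i,F)$, where $F$ is a baseline and $\alpha_i$ belongs to an interval $A$. The copula always couples the distribution functions. Define
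$$
\tau_x(a)=\phi\big(T(a,F)(x)\big),\qquad G(\mathbf t)=\mathrm P\big(\#\{i:S_i<t_i\}\le k\big).
$$
The event $\{S_i<\tau_x(\alpha_i)\}$ represents component $i$ being alive at time $x$, so
$$
\mathrm P\big(X_{n-k:n}(\boldsymbol\alpha)\le x\big)=G\big(\tau_x(\alpha_1),\dots,\tau_x(\alpha_n)\big).\tag{1}
$$
By inclusion–exclusion, $G$ is a linear combination of the values $\psi(t_I)$, with coefficients that do not depend on $\psi$. It is symmetric, decreasing and continuous on $[0,\infty]^n$.

**Definition 2.1.** The transformation $T$ is *admissible* for $\psi$ if, for every $x$, the function $\tau_x:A\to[0,\infty]$ is decreasing and convex.

The function $V$ in Theorem 3.3 of Arab et al. (2026) is $\tau_x'$. Admissibility is thus their assumption that $V$ increases, for an increasing $T$. The same condition appears in Proposition 3.3 of Torrado (2021).

Our two main models have $A=(0,\infty)$ and $T(a,F)(x)=H(ay)$, where
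$$
\begin{array}{lll}
\text{PHR:}& H(s)=1-e^{-s},& y=-\log\overline F(x),\\[2pt]
\text{oMO:}& H(s)=s/(1+s),& y=\big(F(x)/\overline F(x)\big)^\theta,\quad\theta>0\text{ fixed}.
\end{array}\tag{2}
$$
Since $H$ is increasing and concave, both models are admissible for every generator.

### 2.2 Majorization and a family of cones

Write $\boldsymbol\alpha\overset w\succeq\boldsymbol\beta$ (weak supermajorization) if $\sum_{i\le m}\alpha_{i:n}\le\sum_{i\le m}\beta_{i:n}$ for $m=1,\dots,n$, the coordinates being arranged increasingly. Write $\boldsymbol\alpha\overset m\succeq\boldsymbol\beta$ (majorization) if, in addition, the total sums agree.

Applying an increasing concave function to all coordinates preserves $\overset w\succeq$ (Marshall et al., 2011, Theorem 5.A.2). We also use the following result, stated for $\overset w\succeq$ by means of Theorem 3.A.8 of the same book.

**Theorem 2.2** (Pledger and Proschan, 1971). *Let $R(\mathbf h)$ be the probability that at least $k+1$ of $n$ independent events, with probabilities $e^{-h_1},\dots,e^{-h_n}$, occur. If $\mathbf h\overset w\succeq\mathbf h'$, then $R(\mathbf h)\ge R(\mathbf h')$.*

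**Definition 2.3.** Let
$$
\mathcal D_k=\Big\{\mathbf d:\ 0\le d_1\le\dots\le d_n\le1,\ \sum_{i=1}^nd_i=n-k\Big\}.
$$
The cone $\mathcal K_k$ consists of the $\boldsymbol\delta\in\mathbb R^n$ such that $\sum_{i\le m}d_i\delta_i\ge0$ for all $\mathbf d\in\mathcal D_k$ and all $m\le n$.

Finitely many inequalities decide membership of this cone.

**Lemma 2.4.** *The set $\mathcal D_k$ is the convex hull of the vectors*
$$
\mathbf d^{a,b}=\Big(\underbrace{0,\dots,0}_{a},\underbrace{\tfrac{b-k}{b-a},\dots,\tfrac{b-k}{b-a}}_{b-a},\underbrace{1,\dots,1}_{n-b}\Big),\qquad 0\le a\le k<b\le n.
$$
*Consequently, $\boldsymbol\delta\in\mathcal K_k$ if and only if $\delta_1,\dots,\delta_k\ge0$ and*
$$
\frac{b-k}{b-a}\sum_{i=a+1}^b\delta_i+\sum_{i=b+1}^m\delta_i\ge0\qquad\text{for }0\le a\le k<b\le m\le n.\tag{3}
$$

**Proof.** The simplex $\{0\le d_1\le\dots\le d_n\le1\}$ has vertices $\mathbf v_0,\dots,\mathbf v_n$, where $\mathbf v_j$ consists of $j$ zeros followed by ones. An extreme point of its section by the hyperplane $\sum d_i=n-k$ is either $\mathbf v_k=\mathbf d^{k,k+1}$, or the point $\mathbf d^{a,b}$ where the hyperplane meets an edge $[\mathbf v_a,\mathbf v_b]$ with $a<k<b$.

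Now test the definition of $\mathcal K_k$ on $\mathbf d^{a,b}$. The cases $m\le k$ together amount to $\delta_1,\dots,\delta_k\ge0$. The cases $m\ge b$ give (3). A case with $k<m<b$ is equivalent to (3) with $b$ replaced by $m$. ∎

**Example 2.5.** For increasing vectors, $\boldsymbol\beta-\boldsymbol\alpha\in\mathcal K_0$ means $\boldsymbol\alpha\overset w\succeq\boldsymbol\beta$. At the other end, $\mathcal K_{n-1}=[0,\infty)^n$. For $n=3$, the cone $\mathcal K_1$ is described by
$$
\delta_1\ge0,\qquad\delta_2\ge0,\qquad\delta_3\ge-\min\{\delta_2,(\delta_1+\delta_2)/2\}.
$$

The next lemma connects these cones with majorization.

**Lemma 2.6.** *Let $\boldsymbol\alpha\overset w\succeq\boldsymbol\beta$ be positive increasing vectors. Then*
$$
(j-i+1)\alpha_i\le j\beta_j\qquad\text{for }i\le j.\tag{4}
$$
*Moreover, let $r>k$ be an integer. If $\eta_i\ge\alpha_i$ for $i<r$, and $\eta_i\ge\frac r{r-k}\beta_i$ for all $i$, then $\boldsymbol\eta-\boldsymbol\alpha\in\mathcal K_k$.*

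**Proof.** Inequality (4) follows from $(j-i+1)\alpha_i\le\sum_{\ell\le j}\alpha_\ell\le\sum_{\ell\le j}\beta_\ell\le j\beta_j$.

Take $\mathbf d\in\mathcal D_k$. If $m<r$, every term of $\sum_{i\le m}d_i(\eta_i-\alpha_i)$ is nonnegative. Let $m\ge r$. We have $\sum_{i\le m}d_i\ge m-k$, so Chebyshev's inequality for the increasing sequences $\mathbf d$ and $\boldsymbol\beta$ gives
$$
\sum_{i\le m}d_i\eta_i\ge\frac r{r-k}\cdot\frac{m-k}m\sum_{i\le m}\beta_i\ge\sum_{i\le m}\beta_i\ge\sum_{i\le m}\alpha_i\ge\sum_{i\le m}d_i\alpha_i.\qquad∎
$$

## 3 Stochastic dominance for systems with a common copula

We first locate the gradient of $G$. Put $g=-\psi'$ and, for a given $\mathbf t$, let
$$
\Delta_Jf(s)=\sum_{L\subseteq J}(-1)^{|L|}f(s+t_L).
$$
For smooth $f$, this is the integral of $(-1)^{|J|}f^{(|J|)}(s+\sum_{j\in J}v_j)$ over $\mathbf v\in\prod_{j\in J}[0,t_j]$.

Formula (5) below is Proposition 3.14 of Arab et al. (2026), reindexed. They use it to find the sign of each partial derivative. Our observation is that all the partial derivatives are built from the same weights $\omega_J$, which constrains their ratios.

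**Proposition 3.1.** *Let $\psi$ be smooth on $(0,\infty)$ and let $t_1\ge\dots\ge t_n>0$ be finite. Then*
$$
D_i:=-\frac{\partial G}{\partial t_i}(\mathbf t)=\sum_{|J|=k,\ i\notin J}\omega_J,\qquad\text{where }\ \omega_J=\Delta_Jg(t_{J^c})\ge0.\tag{5}
$$
*Moreover, $(D_1,\dots,D_n)=\omega\mathbf d$ for some $\mathbf d\in\mathcal D_k$, where $\omega=\sum_{|J|=k}\omega_J$.*

**Proof.** The probability that the set of living components equals $J$ is $\Delta_J\psi(t_{J^c})$. At most $k$ components are alive in two disjoint cases: at most $k-1$ of those other than $i$ are alive, or the living set is some $J$ with $|J|=k$ and $i\notin J$. The probability of the first case does not depend on $t_i$, so differentiation gives the formula for $D_i$. The weights are nonnegative because $(-1)^{k+1}\psi^{(k+1)}\ge0$.

Hence $0\le D_i\le\omega$ and $\sum_iD_i=(n-k)\omega$. It remains to prove $D_i\le D_j$ for $i<j$, which is trivial if $k=0$. For $k\ge1$,
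$$
D_j-D_i=\sum_K\big(\omega_{K\cup\{i\}}-\omega_{K\cup\{j\}}\big),
$$
where $K$ runs over the sets of size $k-1$ that avoid $i$ and $j$. With $s=t_{(K\cup\{i,j\})^c}$, the summand equals $\Delta_Kg(s+t_j)-\Delta_Kg(s+t_i)$. The sign of $\psi^{(k+1)}$ makes $\Delta_Kg$ decreasing, and $t_j\le t_i$, so the summand is nonnegative. ∎

**Theorem 3.2.** *Let $\psi$ be a generator and $\boldsymbol\delta\in\mathbb R^n$.*

1. *Suppose $\boldsymbol\delta\in\mathcal K_k$. For every admissible $T$ and all increasing vectors $\boldsymbol\alpha,\boldsymbol\beta\in A^n$ with $\boldsymbol\beta-\boldsymbol\alpha=\boldsymbol\delta$,*
$$X_{n-k:n}(\boldsymbol\alpha)\ge_{st}X_{n-k:n}(\boldsymbol\beta).$$
2. *Suppose $\boldsymbol\delta\notin\mathcal K_k$, $\psi$ is completely monotone and $F$ is continuous. Then this dominance fails for some admissible $T$ on $A=(0,\infty)$ and some increasing $\boldsymbol\alpha,\boldsymbol\beta\in A^n$ with $\boldsymbol\beta-\boldsymbol\alpha=\boldsymbol\delta$.*

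**Proof.** We write $\tau(\mathbf z)=(\tau(z_1),\dots,\tau(z_n))$.

*Assertion 1.* By (1), it suffices to prove $G(\tau(\boldsymbol\alpha))\le G(\tau(\boldsymbol\beta))$ for every decreasing convex $\tau:A\to[0,\infty]$. In this inequality $\psi$ and $\tau$ may be approximated separately.

We may assume that $\psi$ is smooth. Indeed, let $Z$ have a smooth density supported in $[1-\varepsilon,1+\varepsilon]$. Then $t\mapsto\mathrm E\psi(tZ)$ is a generator, is smooth on $(0,\infty)$, and converges to $\psi$ as $\varepsilon\to0$.

We may also assume that $\tau$ is finite, positive and piecewise linear. Only its values at the coordinates of $\boldsymbol\alpha$ and $\boldsymbol\beta$ matter, and there is nothing to prove if all are infinite. Otherwise let $z_0$ be the smallest coordinate at which $\tau$ is finite. Interpolate the finite values linearly, extend linearly to the left and by a constant to the right, and add $M(z_0-z)_++1/M$. The resulting function of $z$ is decreasing and convex, and tends to $\tau$ at each coordinate as $M\to\infty$.

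We now use the gradient argument for cone orderings of Marshall et al. (1967). For $\sigma\in[0,1]$, the vector $\mathbf z=\boldsymbol\alpha+\sigma\boldsymbol\delta$ is increasing. Hence $\tau(\mathbf z)$ is decreasing, and the numbers $\rho_i=-\tau'_+(z_i)$ satisfy $\rho_1\ge\dots\ge\rho_n\ge\rho_{n+1}:=0$. For all but finitely many $\sigma$,
$$
\frac{d}{d\sigma}G(\tau(\mathbf z))=\sum_{i=1}^n\rho_iD_i\delta_i=\sum_{m=1}^n(\rho_m-\rho_{m+1})\sum_{i\le m}D_i\delta_i.\tag{6}
$$
By Proposition 3.1 and the definition of $\mathcal K_k$, this is nonnegative.

*Assertion 2.* By Lemma 2.4, there are $a,b,m$ with $\sum_{i\le m}d^{a,b}_i\delta_i<0$. In terms of the frailty,
$$
\omega_J=\mathrm E\Big[We^{-Wt_{J^c}}\prod_{j\in J}(1-e^{-Wt_j})\Big].
$$
Let $t_i\to\infty$ for $i\le a$, $t_i\to1$ for $a<i\le b$, and $t_i\to0$ for $i>b$, through strictly decreasing positive vectors. Since $b>k$, eventually $t_{J^c}\ge1/2$ whenever $|J|=k$, so dominated convergence applies. The weights with $\{1,\dots,a\}\subseteq J\subseteq\{1,\dots,b\}$ have a common positive limit, and the others tend to zero. Therefore $(D_1,\dots,D_n)/\omega\to\mathbf d^{a,b}$.

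Taking $\boldsymbol\rho$ close to the indicator vector of $\{1,\dots,m\}$, we can thus fix $t_1>\dots>t_n>0$ and $\rho_1>\dots>\rho_n>0$ such that $\sum_i\rho_iD_i\delta_i<0$. Put
$$
z_1=1,\qquad z_{i+1}=z_i+\frac{2(t_i-t_{i+1})}{\rho_i+\rho_{i+1}}.
$$
Define $\tau$ by $\tau(z_1)=t_1$, with $\tau'$ interpolating linearly the values $\tau'(z_i)=-\rho_i$. Then $\tau(z_i)=t_i$ for every $i$. Extend $\tau$ linearly to the left of $z_1$, and by $t_ne^{-\rho_n(z-z_n)/t_n}$ to the right of $z_n$. This function is positive, decreasing, convex and continuously differentiable.

For small $\varepsilon>0$, the vector $\mathbf z+\varepsilon\boldsymbol\delta$ is positive and increasing, and the first equality in (6) gives $G(\tau(\mathbf z+\varepsilon\boldsymbol\delta))<G(\tau(\mathbf z))$. Take
$$
T(\alpha,F)=\psi\big(\tau(\varepsilon\alpha)\,\phi(F)\big),\qquad\boldsymbol\alpha=\mathbf z/\varepsilon,\qquad\boldsymbol\beta=\boldsymbol\alpha+\boldsymbol\delta.
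$$
This $T$ is admissible, and by (1) the dominance fails at any $x$ with $F(x)=\psi(1)$. ∎

**Remark 3.3.** Assertion 2 concerns the whole admissible class; a particular model may allow more comparisons. If $\tau_x$ is increasing and convex, assertion 1 applies after changing the sign of the parameters. This covers the proportional reversed hazard rates model $T(a,F)=F^a$ whenever $\psi$ is log-convex, and so for all frailty copulas.

We can now recover majorization, at the cost of a factor that depends neither on $n$ nor on the copula.

**Theorem 3.4.** *Let $\psi$ be any generator and let $T$ be admissible, with $A=(0,\infty)$. If $\boldsymbol\alpha\overset w\succeq\boldsymbol\beta$, then*
$$
X_{n-k:n}(\boldsymbol\alpha)\ge_{st}X_{n-k:n}\big((k+1)\boldsymbol\beta\big).
$$

**Proof.** Arrange both vectors increasingly. By (4), $\alpha_i\le i\beta_i\le(k+1)\beta_i$ for $i\le k$. Lemma 2.6 with $r=k+1$ gives $(k+1)\boldsymbol\beta-\boldsymbol\alpha\in\mathcal K_k$, and Theorem 3.2 applies. ∎

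For exponential marginals the conclusion reads $X_{n-k:n}(\boldsymbol\beta)\le_{st}(k+1)X_{n-k:n}(\boldsymbol\alpha)$. Thus, making the hazard rates more equal multiplies each quantile of the system lifetime by at most $k+1$.

A better bound holds against a homogeneous system. For admissible transformations, it extends the lower bound in Corollary 3.6 of Arab et al. (2026), which is the case $k=0$.

**Corollary 3.5.** *Let $T$ be admissible and let $\lambda$ be the mean of the $n-k$ largest coordinates of $\boldsymbol\alpha$. Then $X_{n-k:n}(\boldsymbol\alpha)\ge_{st}X_{n-k:n}(\lambda,\dots,\lambda)$.*

**Proof.** Arrange $\boldsymbol\alpha$ increasingly and take $\mathbf d\in\mathcal D_k$. The terms $d_i(\lambda-\alpha_i)$ are first nonnegative and then nonpositive. Their total is nonnegative, since $\sum_id_i\alpha_i\le\sum_{i>k}\alpha_i=(n-k)\lambda$. Hence all partial sums are nonnegative, and Theorem 3.2 applies. ∎

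## 4 Lower bounds for specific transformation models

In this section $T$ is one of the models (2) and $F$ is continuous, so $y$ takes every value in $(0,\infty)$. For given $\psi$, $n$ and $k$, we call $c>0$ a *valid factor* if
$$
\boldsymbol\alpha\overset m\succeq\boldsymbol\beta\quad\Longrightarrow\quad X_{n-k:n}(\boldsymbol\alpha)\ge_{st}X_{n-k:n}(c\boldsymbol\beta).
$$

### 4.1 The PHR and oMO models

**Proposition 4.1.** *Let $\psi$ be completely monotone and put*
$$
B_k(t)=1-\mathrm E(1-e^{-Wt})^{k+1}=\sum_{j=1}^{k+1}(-1)^{j-1}\binom{k+1}j\psi(jt).
$$
*For every $n>k$ and $t>0$, each valid factor satisfies*
$$
c\ge(k+1)\,\frac{H^{-1}(\psi(t))}{H^{-1}(B_k(t))}.\tag{7}
$$

**Proof.** For $0<\varepsilon<1$ and $M>0$, the vector
$$
\boldsymbol\alpha=(\underbrace{\varepsilon,\dots,\varepsilon}_k,\,k+1-k\varepsilon,\,M,\dots,M)\quad\text{majorizes}\quad\boldsymbol\beta=(\underbrace{1,\dots,1}_{k+1},M,\dots,M).
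$$
Choose $x$ so that $H(cy)=\psi(t)$, and let $\varepsilon\to0$ and $M\to\infty$. In the limit, components with parameter $\varepsilon$ are alive at $x$, and the last $n-k-1$ components of each system have failed.

The first system has then failed exactly when component $k+1$ has, which has probability $H((k+1)y)$. The system with parameters $c\boldsymbol\beta$ has failed exactly when at least one of its first $k+1$ components has, which has probability $B_k(t)$. Validity gives $H((k+1)y)\le B_k(t)$, which is (7). ∎

**Theorem 4.2.** *Let $\psi(t)=1/(1+\log(1+t))$. In both the PHR and the oMO model, for all $n\ge2$ and $0\le k\le n-1$, the smallest valid factor is $k+1$.*

**Proof.** The generator equals $\int_0^\infty e^{-s}(1+t)^{-s}\,ds$, so it is completely monotone. The factor $k+1$ is valid by Theorem 3.4. As $t\to\infty$, $\psi(jt)/\psi(t)\to1$ for each $j$, and hence $B_k(t)/\psi(t)\to1$. Since $H^{-1}(u)\sim u$ as $u\to0$, the right-hand side of (7) tends to $k+1$. ∎

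**Example 4.3.** For the Clayton generator $(1+\gamma t)^{-1/\gamma}$ with $\gamma>0$, letting $t\to\infty$ in (7) gives
$$
c\ge(k+1)\Big/\sum_{j=1}^{k+1}(-1)^{j-1}\binom{k+1}jj^{-1/\gamma}.
$$
This tends to $k+1$ as $\gamma\to\infty$, so $k+1$ is also the best factor for the Clayton family as a whole. For $\gamma=1$ the denominator is $1+\frac12+\dots+\frac1{k+1}$. In particular, for the 2-out-of-3 system in Example 3.17 of Arab et al. (2026), the factor $2$ is valid and no factor below $4/3$ is.

### 4.2 The PHR model with a fixed frailty

Let $\psi$ be completely monotone, and let $w_-\le w_+$ be the endpoints of the support of $W$. Put $q=w_-/w_+\in[0,1]$, with $q=0$ if $w_+=\infty$. Independence corresponds to $q=1$.

When $q>0$, Theorem 2.2 extends without any factor, provided that powers of the parameters are compared.

**Proposition 4.4.** *In the PHR model, assume $q>0$ and put $p=1/q$. If $(\alpha_1^p,\dots,\alpha_n^p)\overset w\succeq(\beta_1^p,\dots,\beta_n^p)$, then $X_{n-k:n}(\boldsymbol\alpha)\ge_{st}X_{n-k:n}(\boldsymbol\beta)$ for every $k$.*

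**Proof.** Rescaling $W$ does not change the copula, so assume $q\le W\le1$. Fix $x$ with $0<y<\infty$, the other cases being trivial. Given $W=w$, the components are alive independently, with probabilities $e^{-h_w(\alpha_iy)}$, where
$$
h_w(s)=-\log\big(1-e^{-w\phi(1-e^{-s})}\big).
$$
It suffices to show that the increasing function $v\mapsto h_w(v^q)$ is concave. Indeed, we then have $(h_w(\alpha_iy))_i\overset w\succeq(h_w(\beta_iy))_i$, and we can apply Theorem 2.2 and integrate over $w$.

The concavity means that $s^{1-p}h_w'(s)$ decreases in $s$. Write $s=-\log(1-\psi(t))$, a decreasing function of $t>0$. Omitting the argument $t$ of $\psi$ and $g$, we have
$$
h_w'(s)=\frac{w(1-\psi)}{g\,(e^{wt}-1)},
$$
and therefore
$$
\frac d{dt}\log\big(s^{1-p}h_w'(s)\big)=\frac{(p-1)g}{(1-\psi)s}+\frac{\psi''}g+\frac g{1-\psi}-\frac w{1-e^{-wt}}.\tag{8}
$$
We need (8) to be nonnegative, and bound its terms in turn.

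- Since $(1-\psi)s\le\psi$ and $g=\mathrm E[We^{-Wt}]\ge q\psi$, the first term is at least $(p-1)q=1-q$.
- Since $\psi''=\mathrm E[W^2e^{-Wt}]\ge qg$, the second term is at least $q$.
- The function $w/(e^{wt}-1)$ decreases in $w$, so $We^{-Wt}\ge(1-e^{-Wt})/(e^t-1)$. Taking expectations, the third term is at least $1/(e^t-1)$.
- The function $w/(1-e^{-wt})$ increases in $w$, so the subtracted term is at most $1+1/(e^t-1)$.

Adding these bounds completes the proof. ∎

For the PHR model, let $c_k(\psi)$ be the infimum of the factors that are valid for all $n>k$. Proposition 4.4 by itself gives a factor that grows with $n$. Combining it with Theorem 3.2 removes this dependence and gives the exact exponent.

**Theorem 4.5.** *In the PHR model, for every completely monotone generator and every $k\ge1$,*
$$
c_k(\psi)\le3(4k)^{1-q}.
$$
*Moreover,*
$$
\lim_{k\to\infty}\frac{\log c_k(\psi)}{\log k}=1-q.
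$$

**Proof.** *Upper bound.* For $q=0$, use Theorem 3.4. Let $q>0$, $p=1/q$ and $c=3(4k)^{1-q}$. Given increasing vectors $\boldsymbol\alpha\overset w\succeq\boldsymbol\beta$, define the increasing vector $\boldsymbol\eta$ by
$$
\eta_j=\max\{\alpha_{\min(j,2k)},\,2\beta_j\}.
$$
Lemma 2.6 with $r=2k$, followed by Theorem 3.2, gives $X_{n-k:n}(\boldsymbol\alpha)\ge_{st}X_{n-k:n}(\boldsymbol\eta)$.

For $m\le\min(4k,n)$, the bound $\eta_j\le\alpha_j+2\beta_j$ and Hölder's inequality yield
$$
\sum_{j\le m}\eta_j^p\le\Big(\sum_{j\le m}\eta_j\Big)^p\le\Big(3\sum_{j\le m}\beta_j\Big)^p\le3^pm^{p-1}\sum_{j\le m}\beta_j^p\le\sum_{j\le m}(c\beta_j)^p.
$$
For $j>4k$, inequality (4) gives $\alpha_{2k}\le j\beta_j/(j-2k+1)\le2\beta_j$, so $\eta_j=2\beta_j\le c\beta_j$. Hence $(\eta_j^p)_j\overset w\succeq((c\beta_j)^p)_j$, and Proposition 4.4 gives $X_{n-k:n}(\boldsymbol\eta)\ge_{st}X_{n-k:n}(c\boldsymbol\beta)$.

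*Lower bound.* Fix $0<w<w_+$ and $w'>w_-$, and put $t=\log(k+1)/w$. Then
$$
1-B_k(t)\ge\mathrm P(W\ge w)\Big(1-\frac1{k+1}\Big)^{k+1}\ge\frac{\mathrm P(W\ge w)}4,
$$
while
$$
H^{-1}(\psi(t))\ge\psi(t)\ge\mathrm P(W\le w')\,(k+1)^{-w'/w}.
$$
Both probabilities are positive and do not depend on $k$. By (7),
$$
c_k(\psi)\ge\frac{\mathrm P(W\le w')}{\log\big(4/\mathrm P(W\ge w)\big)}\,(k+1)^{1-w'/w}.
$$
Thus $\liminf_k\log c_k(\psi)/\log k\ge1-w'/w$. Now let $w\uparrow w_+$ and $w'\downarrow w_-$. ∎

**Example 4.6.** The Clayton ($\gamma>0$), Frank ($\gamma>0$), Gumbel ($\gamma>1$) and AMH ($0<\gamma<1$) copulas have gamma, logarithmic, positive stable and geometric frailties, respectively. All are unbounded, so $c_k(\psi)=k^{1-o(1)}$ for each fixed parameter. Among all frailty copulas, independence is the only one for which $c_k(\psi)$ stays bounded.

### 4.3 Systems with different copulas

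Now let $\mathbf X$ and $\mathbf Y$ have generators $\psi_1$ and $\psi_2$. For parallel systems, super-additivity of $\phi_2\circ\psi_1$ allows the copula to change at no cost. One might expect a factor depending on $n$ and $k$ to do the same for intermediate order statistics. This fails even for identically distributed components.

**Theorem 4.7.** *Let $1\le k\le n-2$ and $c\ge1$. There are completely monotone generators $\psi_1,\psi_2$ such that $\phi_2\circ\psi_1$ is convex, hence super-additive, and yet, in both the PHR and the oMO model,*
$$
X_{n-k:n}(1,\dots,1)\not\ge_{st}Y_{n-k:n}(c,\dots,c).
$$

**Proof.** *The generators.* A binomial variable with parameters $n$ and $e^{-\lambda}$ is at least $n-1$ with probability $1-O(\lambda^2)$. Fix $\lambda>0$ so small that this probability exceeds $e^{-\lambda}$. For small $\varepsilon>0$, put
$$
L=\log(1/\varepsilon),\quad\mu=\varepsilon^{7/4},\quad\gamma=2\varepsilon^{1/4},\quad\nu=\mu e^{-5\lambda/4},\quad\kappa=\mu e^{-3\lambda/2}.
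$$
We assume $L\ge\lambda$ and $\mu\le1/3$. Define $\psi_i=P_i+Q_i$, where
$$
\begin{aligned}
P_1(s)&=(1-\mu)e^{-Ls},&Q_1(s)&=\mu e^{-\lambda s},\\
P_2(s)&=(1-\nu)(1+s)^{-1/\gamma},&Q_2(s)&=\nu(1+\zeta s)^{-1/\Gamma}.
\end{aligned}
$$
Both are completely monotone generators. The constants $\Gamma>\gamma$ and $\zeta\in(0,1)$ will be chosen after $\varepsilon$.

*Failure of the dominance.* Choose $x$ with $H(y)=\psi_1(1)$, and note that $\psi_1(1)\le2\varepsilon$. The function $G$ is linear in the generator. Keeping only the contribution of $Q_1$, and using $k\ge1$ and the choice of $\lambda$, we get
$$
\mathrm P\big(X_{n-k:n}(1,\dots,1)\le x\big)>\mu e^{-\lambda}.\tag{9}
$$

Let $t=\phi_2(H(cy))$. By concavity, $\psi_2(t)=H(cy)\le2c\varepsilon$, so $(1+t)^{-1/\gamma}\le3c\varepsilon$. Put $\ell=-\log(3c\varepsilon)$. Since $\gamma\ell^2\to0$ as $\varepsilon\to0$,
$$
(1+2t)^{-1/\gamma}\le(2e^{\gamma\ell}-1)^{-1/\gamma}=\exp\big(-2\ell+O(\gamma\ell^2)\big)=O(\varepsilon^2).
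$$
System failure requires at least two failed components, because $n-k\ge2$. Bound the contribution of $Q_2$ by $\nu$, and that of $P_2$ by a union bound over pairs. This gives
$$
\mathrm P\big(Y_{n-k:n}(c,\dots,c)\le x\big)\le\nu+\binom n2(1+2t)^{-1/\gamma}\le\mu\big(e^{-5\lambda/4}+O(\varepsilon^{1/4})\big),
$$
uniformly in $\Gamma$ and $\zeta$. Fix $\varepsilon$ so small that the right-hand side is below $\mu e^{-\lambda}$. By (9), the dominance fails.

*Convexity.* For $0<v<1$, let $R_i(v)$ be the value of $(\psi_i')^2/\psi_i''$ at $\phi_i(v)$. Then
$$
\frac d{dv}\log\big|\psi_i'(\phi_i(v))\big|=\frac1{R_i(v)}.
$$
The derivative of $\phi_2\circ\psi_1$ at $\phi_1(v)$ is $\psi_1'(\phi_1(v))/\psi_2'(\phi_2(v))$, and $\phi_1$ is decreasing. So it suffices to prove $R_2\le R_1$.

At the point $\phi_1(v)$ we have $v=P_1+Q_1$ and, because $L\ge\lambda$,
$$
R_1(v)=\frac{(LP_1+\lambda Q_1)^2}{L^2P_1+\lambda^2Q_1}\ge\max\Big\{P_1,\frac{\lambda v}L\Big\}.
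$$
Also $Q_1\le\kappa+\gamma P_1$ everywhere. Indeed, $Q_1(s)\le\kappa$ for $s\ge3/2$, while for $s\le3/2$ we have $\gamma P_1(s)\ge2(1-\mu)\varepsilon^{7/4}\ge\mu$. Therefore
$$
R_1(v)\ge\max\Big\{\frac{v-\kappa}{1+\gamma},\frac{\lambda v}L\Big\}.\tag{10}
$$

At the point $s=\phi_2(v)$ we have $v=P_2+Q_2$, and the Cauchy–Schwarz inequality gives
$$
R_2(v)\le\frac{(P_2')^2}{P_2''}+\frac{(Q_2')^2}{Q_2''}=\frac{P_2}{1+\gamma}+\frac{Q_2}{1+\Gamma}.\tag{11}
$$
Fix $\kappa'\in(\kappa,\nu)$, and then $\Gamma>\gamma$ so large that
$$
\kappa'\Big(1-\frac{1+\gamma}{1+\Gamma}\Big)\ge\kappa\qquad\text{and}\qquad\frac2{1+\Gamma}\le\frac\lambda L.
$$
If $Q_2(s)\ge\kappa'$, then (11) gives $R_2(v)\le(v-\kappa)/(1+\gamma)$. Otherwise $s>s_0/\zeta$, where $s_0=(\nu/\kappa')^\Gamma-1>0$, and so
$$
\frac{P_2(s)}{Q_2(s)}\le\frac1\nu\Big(1+\frac{s_0}\zeta\Big)^{1/\Gamma-1/\gamma}.
$$
Choose $\zeta$ so small that this bound is at most $1/(1+\Gamma)$. Then (11) gives $R_2(v)\le2v/(1+\Gamma)\le\lambda v/L$. In both cases (10) yields $R_2(v)\le R_1(v)$. ∎

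**Remark 4.8.** For the PHR model with completely monotone generators, the range of $k$ in Theorem 4.7 cannot be enlarged. For $k=0$, the factor $1$ works by Theorem 3.3 of Arab et al. (2026). For $k=n-1$, the factor $n$ works. Indeed, the conditional survival probabilities $1-e^{-Wt_i}$ all increase with $W$, so for $\boldsymbol\alpha\overset w\succeq\boldsymbol\beta$ Chebyshev's inequality gives
$$
\mathrm P\big(X_{1:n}(\boldsymbol\alpha)>x\big)\ge e^{-y\sum_i\alpha_i}\ge e^{-ny\max_i\beta_i}\ge\mathrm P\big(Y_{1:n}(n\boldsymbol\beta)>x\big).
$$
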